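# Quasistatic dynamics converges for mean-field zero-sum games with bounded measurable payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quasistatic Wasserstein gradient flow for entropy-regularized two-player zero-sum games on a compact manifold. Ma and Ying proved that, for smooth payoffs, this flow has a unique solution and converges weakly to the mixed Nash equilibrium. Later quantitative results also differentiate the payoff. We show that a bounded measurable payoff suffices. A solution exists from every initial distribution, and all solutions converge uniformly to the equilibrium at an exponential rate that we identify exactly. The solution is unique whenever the initial distribution gives no mass to an explicit null set, which is empty for continuous payoffs. An example shows that this last condition cannot be dropped.

## 1 Introduction

Adversarial learning leads to zero-sum games whose payoff $K(x,y)$ has no convexity or concavity. One therefore looks for mixed Nash equilibria, that is, saddle points of
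$$E(p,q)=\iint K(x,y)p(x)q(y)\,dx\,dy$$
over probability distributions. On compact spaces they exist for every continuous payoff (Glicksberg, 1952). With entropy regularization they exist for every bounded measurable payoff, including the zero-one losses of classification.

Convergence theorems for Wasserstein dynamics ask for much more. In the quasistatic flow of Ma and Ying (2022), the maximizer always plays its regularized best response while the minimizer follows a gradient flow. Their main theorem gives existence, uniqueness and weak convergence at every temperature for $K\in C^\infty$, and they remark that four derivatives suffice. Subsequent work gives exponential rates with one or two derivatives. Some differentiability appears necessary, because the drift is an average of $\nabla_xK$.

We show that it is not. Our contributions are:

1. For every $K\in L^\infty$, every temperature and every initial distribution, the quasistatic flow has a solution. The solution is unique for all initial data if $K$ is continuous. For general $K$, it is unique for all initial data that do not charge a null set $\Sigma_K$, in particular for all densities. In these cases it is the limit of the classical flows for any mollification of $K$.
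2. Every solution converges to the equilibrium in the uniform norm, with a prefactor independent of the initial distribution. The exponent is the spectral gap of the linearized flow, and it is optimal for every game.
3. We construct a bounded payoff with two different solutions issuing from one Dirac mass.

## 2 Related work

The closest work is Ma and Ying (2022), which builds on the formulation of Domingo-Enrich et al. (2020). The quasistatic flow is a mean-field Langevin dynamics with convex energy. For smooth payoffs, its exponential convergence in relative entropy therefore follows from Chizat (2022) and Nitanda et al. (2022), whose entropy sandwich we use. Chen et al. (2022) obtain $L^p$ convergence for such dynamics. Chizat et al. (2025) prove rates for a given solution when the first variation is $C^1$ with bounded gradient. Lu (2023) proves exponential convergence with a finite ratio between the players' speeds, for $K\in C^2$.

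Rates governed by Poincaré constants are obtained near equilibrium by Wang and Chizat (2026), who refine Tamura (1984); see also Seo et al. (2026). All these results assume bounds on derivatives of the interaction. Fisher–Rao dynamics (Lascu et al., 2024) does not involve the gradient of the payoff, but it is a different, reweighting dynamics.

Irregular interactions have been studied for convolution kernels, where derivatives can be moved onto the density. Chaudru de Raynal et al. (2022) treat distributional kernels in Besov spaces. Carrillo et al. (2026) treat bounded potentials under a small-mass or a bounded-variation condition, with a further condition for uniqueness. A general payoff has no such structure: both the potential and the density may be discontinuous at all times.

Our linear tools are classical. They are Galerkin estimates (Lions, 1961), the smoothing argument of Nash (1958), exponential weights (Davies, 1989), and De Giorgi–Nash–Moser regularity combined with Campanato's freezing of coefficients. The work lies in controlling the time dependence of the rough potential, which is itself determined by the solution.

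## 3 The quasistatic dynamics

Let $\Omega$ be a compact connected $d$-dimensional Riemannian manifold without boundary, with volume normalized to one. Write $S(p)=\int p\log p$, $\mathrm{KL}(p|\rho)=\int p\log(p/\rho)$, and $W_1$ for the 1-Wasserstein distance. For $\beta>0$ the regularized game is
$$\min_p\max_q\ E(p,q)+\beta^{-1}S(p)-\beta^{-1}S(q),\tag{1}$$
over densities of finite entropy. In the notation of Ma and Ying, put
$$V(y,p)=\int K(x,y)p(x)\,dx,\qquad Z_q(p)=\int e^{\beta V(y,p)}dy,\qquad q[p]=\frac{e^{\beta V(\cdot,p)}}{Z_q(p)},$$
$$\Psi(x,p)=\int K(x,y)q[p](y)\,dy,\qquad F(p)=\beta^{-1}\log Z_q(p)+\beta^{-1}S(p).$$
Let $\hat p$ be the density proportional to $e^{-\beta\Psi(\cdot,p)}$. The usual description of the equilibrium needs no regularity.

**Proposition 1.** *If $K\in L^\infty$, the game (1) has a unique Nash equilibrium $(p^*,q^*)$. It is characterized by $p^*=\widehat{p^*}$ and $q^*=q[p^*]$. For every $p$ of finite entropy,*
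$$\mathrm{KL}(p|p^*)\le\beta\big(F(p)-F(p^*)\big)\le \mathrm{KL}(p|\hat p).\tag{2}$$

The quasistatic flow is $\partial_tp_t=\nabla\cdot(p_t\nabla\Psi(\cdot,p_t))+\beta^{-1}\Delta p_t$, with $q_t=q[p_t]$. The classical Slotboom substitution removes the derivative from $\Psi$:
$$\partial_tp_t=\beta^{-1}\nabla\cdot(a_t\nabla h_t),\qquad a_t=e^{-\beta\Psi(\cdot,p_t)},\qquad h_t=p_t/a_t.\tag{3}$$

**Definition.** A *solution* is a curve of probability densities $p\in H^1_{\rm loc}((0,\infty);L^2(\Omega))$ such that $h\in L^2_{\rm loc}((0,\infty);H^1(\Omega))$ and (3) holds in $H^{-1}(\Omega)$ for almost every $t$. It *starts from* $p_0\in\mathcal P(\Omega)$ if $p_t\to p_0$ weakly as $t\downarrow0$.

For smooth $K$, the solutions of Ma and Ying are smooth at positive times, so they satisfy this definition. The gradient flow structure persists for rough $K$.

**Proposition 2.** *Let $K\in L^\infty$. For a solution put $I(t)=4\int a_t|\nabla\sqrt{h_t}|^2$. Then, for $0<s<t$,*
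$$F(p_s)-F(p_t)=\beta^{-2}\int_s^tI,\qquad W_1(p_s,p_t)\le\beta^{-1}\int_s^t\sqrt I .$$

## 4 Convergence analysis

Our only hypothesis on the payoff is the following.

**Assumption 1.** $K\in L^\infty(\Omega\times\Omega)$.

The main theorem involves an exceptional set and a rate. For $r>0$ define a Markov kernel and the mean oscillation of $K$ by
$$g_r(z,x)=\frac{e^{-\mathrm{dist}(z,x)/r}}{\int e^{-\mathrm{dist}(z,x')/r}dx'},\qquad \kappa_r(z)^2=\min_{c\in L^2(\Omega)}\int\|K(x,\cdot)-c\|_2^2\,g_r(z,x)\,dx.$$
Let
$$\Sigma_K=\{z\in\Omega:\ \kappa_r(z)\not\to0\text{ as }r\to0\}.$$
This set contains no Lebesgue point of the map $x\mapsto K(x,\cdot)\in L^2(\Omega)$, so it has volume zero. It is empty if $K$ is continuous.

Next, let $\mathcal H(u)=\int u^2/p^*+\beta^2\,\mathrm{Var}_{q^*}(V(\cdot,u))$, the second variation of $\beta F$ at $p^*$. The spectral gap of the linearized flow is
$$\lambda=\beta^{-1}\inf\left\{\frac{\mathcal H(u)\int|\nabla\varphi|^2p^*}{(\int\varphi u)^2}:\ \varphi\in H^1,\ u\in L^2,\ \int u=0,\ \int\varphi u\ne0\right\}.\tag{4}$$
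Since $(\int\varphi u)^2\le\mathcal H(u)\mathrm{Var}_{p^*}(\varphi)$, the number $\beta\lambda$ is at least the spectral gap of the measure $p^*$. In particular $\lambda\ge\beta^{-1}\lambda_1(\Omega)e^{-\beta\,\mathrm{osc}K}$, where $\lambda_1(\Omega)$ is the first nonzero eigenvalue of $-\Delta$.

**Theorem 3 (main theorem).** *Let Assumption 1 hold and let $\beta>0$.*

*(a) A solution exists from every $p_0\in\mathcal P(\Omega)$.*

*(b) If $p_0(\Sigma_K)=0$, the solution is unique. It is also stable in the following sense. Suppose $K_n\to K$ in $L^1$, $\sup_n\|K_n\|_\infty<\infty$, and $p_0^n\to p_0$ weakly. Then any solutions $p^n$ for the data $(K_n,p_0^n)$ satisfy $p^n_t\to p_t$ in $L^2$ for all $t>0$.*

*(c) There is $C=C(\Omega,K,\beta)$ such that every solution, from any $p_0$, satisfies*
$$\Big\|\frac{p_t}{p^*}-1\Big\|_\infty+\Big\|\frac{q_t}{q^*}-1\Big\|_\infty\le Ce^{-\lambda t},\qquad t\ge1.$$
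*The exponent is optimal: some solution has $\liminf_{t\to\infty}e^{\lambda t}\|p_t-p^*\|_1>0$.*

**Remark.** For continuous $K$, parts (a) and (b) apply to every $p_0$. The full conclusion of the main theorem of Ma and Ying therefore holds under Glicksberg's hypothesis on the payoff, with uniform exponential convergence in place of weak convergence.

**Proof sketch.** We reduce the theorem to five lemmas, which are proved in Appendix B. Replacing $K$ by $\beta K$ and rescaling time, we take $\beta=1$. Fix $M\ge\|K\|_\infty$. Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $\Omega$ and $M$. Write $G_r\mu(z)=\int g_r(x,z)\mu(dx)$.

We first show that a solution cannot concentrate below the diffusive scale. As a consequence, it sees little of the oscillation of $K$.

**Lemma 1.** *Every solution starting from $p_0$ satisfies, for $0<t\le1$,*
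$$F(p_t)\lesssim\log(2/t),\qquad W_1(p_t,p_0)\lesssim\sqrt t,\qquad \mathrm{KL}(p_t|G_{\sqrt t}\,p_0)\lesssim1.$$
*If $p_0(\Sigma_K)=0$, then $\varepsilon(T):=\sup\{\int\kappa_rp_t:\ 0<t\le T,\ r\le4\sqrt T\}$ tends to $0$ as $T\to0$.*

The potential $\Psi_t=\Psi(\cdot,p_t)$ has no regularity in space, so the linear theory for (3) needs regularity in time. For a time interval $J$ put
$$b(t)=\|\partial_t\Psi_t\|_\infty,\qquad m(J)=|J|\int_Jb^2 .$$
The quantity $m$ is invariant under parabolic scaling, so short time intervals alone do not make it small. We obtain smallness from $\kappa_r$, by induction on time scales.

**Lemma 2.** *There is $\varepsilon_0=\varepsilon_0(\Omega,M)>0$ with the following property. Let $s\ge0$, $0<T\le1$ and $\varepsilon\le\varepsilon_0$. Suppose that a solution satisfies $\int\kappa_rp_t\le\varepsilon$ for all $t\in(s,s+T]$ and $r\le4\sqrt T$. Then*
$$m\big([\tfrac{s+t}2,t]\big)\le C\varepsilon^2\le1,\qquad t\in(s,s+T].$$
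*Moreover, for each $s>0$ all solutions satisfy*
$$\|h_t\|_{H^1}^2+\int_t^{t+1}\big(\|\partial_tp\|_2^2+b^2\big)\le C_s,\qquad t\ge s.\tag{5}$$
*The constant $C_s$ depends on $K$ only through $M$ and a modulus for the convergence $\|\kappa_r\|_2\to0$.*

These bounds give compactness, and hence existence.

**Lemma 3.** *Let $K_n\to K$ in $L^1$ with $\|K_n\|_\infty\le M$, and let $p^n_0\to p_0$ weakly. Any sequence of solutions for $(K_n,p^n_0)$ has a subsequence converging in $L^2$, at every $t>0$, to a solution for $(K,p_0)$. A solution exists from every $p_0$. If $p_0$ is a bounded density, it can be chosen with $F(p_t)\le F(p_0)$.*

Uniqueness follows from a duality argument, in which Hölder regularity of the backward equation controls the contribution of small times.

**Lemma 4.** *If $p_0(\Sigma_K)=0$, at most one solution starts from $p_0$.*

Finally, the free energy controls the uniform distance to equilibrium. This lets us linearize the dissipation with an error that is integrable in time.

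**Lemma 5.** *For each $s>0$ there is $C_s=C_s(\Omega,K)$ such that all solutions satisfy $\|p_t/p^*-1\|_\infty+\|q_t/q^*-1\|_\infty\le C_se^{-\lambda t}$ for $t\ge s$. Some solution has $\liminf_{t\to\infty} e^{\lambda t}\|p_t-p^*\|_1>0$.*

Lemma 3 gives (a), Lemmas 3 and 4 give (b), and Lemma 5 gives (c).

It follows that the flow finds approximate equilibria of every continuous unregularized game. The Lipschitz version of the static estimate used here is Theorem 5 of Domingo-Enrich et al. (2020).

**Theorem 4.** *Let $K$ be continuous, with modulus of continuity $\varpi$ in each variable. Let $v_\delta$ be the least volume of a ball of radius $\delta$. For every $p_0$, $\delta>0$ and $t\ge1$,*
$$\sup_{q'}E(p_t,q')-\inf_{p'}E(p',q_t)\le2\varpi(\delta)+2\beta^{-1}\log(1/v_\delta)+C(\Omega,K,\beta)e^{-\lambda t}.$$

## 5 An example of non-uniqueness

Take $\beta=1$ and $\Omega=\mathbb R/\mathbb Z$, identified with $[-\frac12,\frac12]$. For $\Lambda>1$ let
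$$\mathcal E=\bigcup_{n\ge1}\big[(1-e^{-\Lambda})2^{-n},\,2^{-n}\big],\qquad k(x)=\begin{cases}0,&x>0,\\ 3\Lambda,&-x\in\mathcal E,\\ -\Lambda,&\text{otherwise},\end{cases}$$
and set $K(x,y)=k(x\,\mathrm{sign}\,y)$.

**Theorem 5.** *If $\Lambda$ is large enough, at least two solutions start from $\delta_0$.*

The mechanism is as follows. If the minimizer lies mostly to the right of $0$, the maximizer chooses $y>0$. The resulting potential is mostly lower on the left, but thin barriers at every scale keep the mass from moving there. This configuration sustains itself from time zero, and so does its mirror image. The proof is in Appendix C. By Theorem 3(c), both solutions still converge to the same equilibrium.

## 6 Discussion

The quasistatic flow converges exponentially for every bounded measurable payoff. Discontinuities of the payoff can destroy uniqueness only at the initial time, and only for singular initial data.

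Our results concern the mean-field dynamics. The stability statement justifies smoothing a rough payoff before applying a particle method, but we give no bound on the number of particles. The prefactor in Theorem 3(c) is not explicit. We also leave open whether the theorem of Lu (2023) for a finite speed ratio extends to rough payoffs.

## References

- J. A. Carrillo, Y. Salmaniw, J. Skrzeczkowski. Well-posedness of aggregation-diffusion systems with irregular kernels. *Ann. Inst. H. Poincaré C* 43, 2026.
- P.-E. Chaudru de Raynal, J.-F. Jabir, S. Menozzi. Multidimensional stable driven McKean–Vlasov SDEs with distributional interaction kernel: a regularization by noise perspective. arXiv:2205.11866, 2022.
- F. Chen, Z. Ren, S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050, 2022.
- L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*, 2022.
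- L. Chizat, M. Colombo, X. Fernández-Real. Convergence of drift-diffusion PDEs arising as Wasserstein gradient flows of convex functions. arXiv:2507.12385, 2025.
- E. B. Davies. *Heat Kernels and Spectral Theory*. Cambridge University Press, 1989.
- C. Domingo-Enrich, S. Jelassi, A. Mensch, G. Rotskoff, J. Bruna. A mean-field analysis of two-player zero-sum games. arXiv:2002.06277, 2020.
- I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. AMS* 3, 1952.
- R. Holley, D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46, 1987.
- R.-A. Lascu, M. B. Majka, Ł. Szpruch. A Fisher–Rao gradient flow for entropic mean-field min-max games. arXiv:2405.15834, 2024.
- J.-L. Lions. *Équations différentielles opérationnelles et problèmes aux limites*. Springer, 1961.
- Y. Lu. Two-scale gradient descent ascent dynamics finds mixed Nash equilibria of continuous games: a mean-field perspective. *ICML*, 2023. arXiv:2212.08791.
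- C. Ma, L. Ying. Provably convergent quasistatic dynamics for mean-field two-player zero-sum games. *ICLR*, 2022. arXiv:2202.10947.
- J. Moser. A Harnack inequality for parabolic differential equations. *Comm. Pure Appl. Math.* 17, 1964.
- J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80, 1958.
- A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. *AISTATS*, 2022.
- O. S. Rothaus. Diffusion on compact Riemannian manifolds and logarithmic Sobolev inequalities. *J. Funct. Anal.* 42, 1981.
- L. Saloff-Coste. Uniformly elliptic operators on Riemannian manifolds. *J. Differential Geom.* 36, 1992.
- G. Seo, M. Shin, P. Monmarché, B. Choi. Local exponential stability of mean-field Langevin descent-ascent and associated particle system. arXiv:2602.01564, 2026.
- Y. Tamura. On asymptotic behaviors of the solution of a non-linear diffusion equation. *J. Fac. Sci. Univ. Tokyo* 31, 1984.
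- G. Wang, L. Chizat. Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games. arXiv:2602.11999, 2026.

## A Proofs for Section 3

We take $\beta=1$ and denote time derivatives by dots. For $u\in L^1$ put $[u]=\|V(\cdot,u)\|_2\le M\|u\|_1$.

The function $\log Z_q$ is convex by Hölder's inequality, and its derivative is $\Psi$. The map $\Psi:L^1\to L^\infty$ is smooth, with derivative $A_pu(x)=\mathrm{Cov}_{q[p]}(K(x,\cdot),V(\cdot,u))$. For densities $p,\tilde p$ we have $|\Psi|\le M$ and $q[p]\asymp1$, so
$$\|A_pu\|_\infty\lesssim[u],\qquad\|\Psi(p)-\Psi(\tilde p)\|_\infty\lesssim[p-\tilde p],\qquad\|q[p]-q[\tilde p]\|_\infty\lesssim\|p-\tilde p\|_1.\tag{6}$$
The second derivative of $\Psi$ is also bounded on densities. Along a solution, $\Psi_t$ belongs to $H^1_{\rm loc}((0,\infty);L^\infty)$ and $b\lesssim[\dot p]$.

### A.1 Proof of Proposition 1

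By the Gibbs variational principle, the equilibria are the pairs $(p,q[p])$ with $p=\hat p$. The map $p\mapsto\hat p$ preserves the closed convex subset of $L^2$ formed by the densities bounded by $e^{2M}$. It is continuous and compact there, by (6) and the compactness of $u\mapsto V(\cdot,u)$ on $L^2$. Schauder's theorem gives a fixed point $p^*$.

Convexity of $\log Z_q$ gives
$$F(p')-F(p)\ge\mathrm{KL}(p'|\hat p)-\mathrm{KL}(p|\hat p).$$
Taking first $p=p^*$ and then $p'=p^*$ proves (2). Applying (2) to any fixed point proves uniqueness. ∎

### A.2 Proof of Proposition 2

For $0<\eta<1$ we have $\log(h+\eta)=\Psi+\log(p+\eta a)$. Testing (3) with this function gives
$$\frac d{dt}\Big[\log Z_q(p)+\int(p+\eta a)\big(\log(p+\eta a)-1\big)\Big]=-4\int a|\nabla\sqrt{h+\eta}|^2+\eta\int\dot a\log(p+\eta a).$$
The last term is $O(b\,\eta(1+|\log\eta|))$. Integrate in time and let $\eta\downarrow0$, using monotone convergence for the gradient term. This proves the identity. The bound on $W_1$ follows by testing (3) with Lipschitz functions, since $\int a|\nabla h|\le\sqrt I$. ∎

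## B Proof of Theorem 3

### B.1 Tools

**The kernel $g_r$.** Its normalizing integral is comparable to $\min(r,1)^d$. Hence
$$g_r(x,z)\asymp g_r(z,x),\quad|\nabla\log g_r|\le\frac2r,\quad\int\mathrm{dist}(x,z)g_r(x,z)\,dz\lesssim r,\quad\partial_r\log g_r\ge-\frac Cr,\tag{7}$$
where the gradient is taken in either variable.

For $r\le R$ we have $e^{-\mathrm{dist}(x,z)/R}\le e^{-\mathrm{dist}(x,x')/2R}e^{\mathrm{dist}(z,x')/2r}$. This and the symmetric case give $\int g_R(x,z)g_r(z,x')dz\lesssim g_{2\max(r,R)}(x,x')$. By Jensen's inequality and the definition of $\kappa$ as a minimum,
$$\int g_R(x,z)\kappa_r(z)\,dz\lesssim\kappa_{2\max(r,R)}(x).\tag{8}$$
Also $\kappa_r\le M$, so $\|\kappa_r\|_2\to0$ by dominated convergence.

The entropy inequality states that $\int fp\le\mathrm{KL}(p|\rho)+\log\int e^f\rho$. For probability densities $p,\rho$ and any $\Lambda>0$ it yields
$$\int\kappa_rp\le\Lambda^{-1}\mathrm{KL}(p|\rho)+e^{\Lambda M}\int\kappa_r\rho.\tag{9}$$

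For $f\ge0$,
$$\operatorname{avg}_{B(z,r)}f\lesssim\int fg_r(z,\cdot)\lesssim\int g_r(z,z')\operatorname{avg}_{B(z',r)}f\,dz'.$$
Thus bounds that are uniform in $z$ pass between weighted averages and ball averages, and between comparable radii. We use this without further mention.

**Two inequalities on $\Omega$.** For $f\in H^1$ and $0<\rho\le1$,
$$\int|f|^{2+4/d}\lesssim\|f\|_{H^1}^2\|f\|_2^{4/d},\tag{10}$$
$$\|f\|_2^2\le\rho^2\|\nabla f\|_2^2+C\rho^{-d/2}\|f\|_1\|f\|_2.\tag{11}$$
The first is a Gagliardo–Nirenberg inequality. The second is a form of Nash's inequality. It follows by writing $f=(f-e^{\rho^2\Delta}f)+e^{\rho^2\Delta}f$.

**Energy estimates.** Let $J=[t_0,t_1]$, and let $a=e^{-\psi}$ with $|\psi|\le M$ and $\psi\in H^1(J;L^\infty)$. Put $b=\|\dot\psi\|_\infty$ and $Lv=a^{-1}\nabla\cdot(a\nabla v)$. For a weight $w>0$ with $|\nabla\log w|\le2/r$, write
$$N_v=\int av^2w,\qquad D_v=\int a|\nabla v|^2w,\qquad Q_v=\int a(Lv)^2w.$$
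A subscript $(z,r)$ means that $w=g_r(z,\cdot)$. We also allow $w=1$, $r=\infty$.

Let $v\in H^1(J;L^2)\cap L^2(J;H^1)$ solve $\dot v=Lv+f$ with $f\in L^2(J\times\Omega)$. Testing with $avw$ gives
$$\dot N_v+D_v\le(b+4r^{-2})N_v+2\sqrt{N_vN_f}.\tag{12}$$
In particular, $v$ is determined by $v_{t_0}$ and $f$. For every $v_{t_0}\in H^1$ such a solution exists, lies in $H^1$ at all times, and satisfies
$$\sup_JD_v+\int_JQ_v\lesssim e^{\int_J(b+8r^{-2})}\Big(D_v(t_0)+\int_JN_f\Big).\tag{13}$$
To see this, take Galerkin approximations $v^n$ of the equation $\int a\dot v\varphi w+\int a\nabla v\cdot\nabla(\varphi w)=\int af\varphi w$, with $v^n_{t_0}\to v_{t_0}$ in $H^1$. The choice $\varphi=\dot v^n$ gives
$$\dot D_{v^n}+N_{\dot v^n}\le(b+8r^{-2})D_{v^n}+2N_f.$$
Grönwall's lemma, weak lower semicontinuity and $Lv=\dot v-f$ yield (13).

**Lemma 6.** *In this setting, let $p=ah$ be a curve of probability densities with $h\in H^1(J;L^2)\cap L^2(J;H^1)$ and $\dot p=\nabla\cdot(a\nabla h)$. Suppose $|J|=r^2\le1$ and $m(J)\le1$. Let $J^+$ be the second half of $J$, and let $P_J=\operatorname{avg}_{t\in J}G_{2r}p_t$, which is a probability density. Then, for every $z$,*
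$$\Big(\sup_{J^+}(N_h+r^2D_h)+r^2\int_{J^+}Q_h\Big)_{z,r}\lesssim P_J(z)^2.$$

*Proof.* We have $\dot h=Lh+f$ with $f=\dot\psi h$, so $N_f\le b^2N_h$. Also $\int_Jb\le1$. Put $\sigma=(t-t_0)/r^2$, $k=1+d/4$ and $P(t)=G_{2r}p_t(z)$.

Apply (11) to $h\sqrt w$, whose $L^1$ norm is $\lesssim r^{d/2}P(t)$, with $\rho^2=c\sigma r^2$. For a suitable small $c$ this gives
$$r^2D_h\ge\frac{2k}\sigma N_h-N_h-C\sigma^{-k}P\sqrt{N_h}.$$
Inserting this in (12),
$$\frac d{dt}\big(\sigma^k\sqrt{N_h}\big)\le C(b+r^{-2})\sigma^k\sqrt{N_h}+Cr^{-2}P.$$
Hence $N_h\lesssim P_J(z)^2$ for $\sigma\ge1/4$. Integrating (12), we find a time with $\sigma\in[1/4,1/2]$ at which $r^2D_h\lesssim P_J(z)^2$. Now apply (13) from that time, using $r^2\int_J b^2\le1$. ∎

### B.2 Proof of Lemma 1

*Step 1: a preliminary bound.* By Jensen's inequality and (10) applied to $\sqrt h$,
$$F(p_t)\le M+\tfrac d2\log\int p_t^{1+2/d}\le C+\tfrac d2\log(1+I).$$
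Since $\dot F=-I$, we have $\frac d{dt}e^{-2F/d}\ge c$ as long as $F$ exceeds a fixed constant. As $F$ is nonincreasing, this gives $F(p_t)\lesssim\log(2/t)$.

Put $\ell(t)=\int_0^t\sqrt I$. Use $F\ge-M$ and the Cauchy–Schwarz inequality on dyadic intervals to get
$$W_1(p_t,p_0)\le\ell(t)\lesssim\sqrt{t\log(2/t)}.$$

*Step 2: an inequality at fixed time.* Let $r=\sqrt t$, $p=p_t$ and $\rho_t=G_rp_0$. We claim that
$$\mathrm{KL}(p|\rho_t)\lesssim1+tI+\ell/\sqrt t.\tag{14}$$
The density $\pi(x,z)=p(x)g_r(x,z)$ has marginals $p$ and $G_rp$. Integrate against it the identity
$$\log\frac{p(x)}{\rho_t(x)}=\log\frac{p(x)}{G_rp(z)}+\log\frac{G_rp(z)}{\rho_t(z)}+\log\frac{\rho_t(z)}{\rho_t(x)}.$$

The third term contributes at most $C$, by (7). The second contributes $\mathrm{KL}(G_rp|G_rp_0)$. This is at most $2W_1(p,p_0)/r$, by (7) and the joint convexity of $\mathrm{KL}$ along an optimal coupling.

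For the first term put $f_z=\sqrt{h\,g_r(\cdot,z)}$. Then $f_z^2\asymp\pi(\cdot,z)$ and $\|f_z\|_2^2\asymp G_rp(z)$, so
$$\log\frac{p(x)}{G_rp(z)}\le C+\frac{\mathrm{dist}(x,z)}r+\frac d2\Big(\frac{r^df_z(x)^2}{\|f_z\|_2^2}\Big)^{2/d}.$$
By (10) and (7), this term contributes $\lesssim1+r^2\int\|f_z\|_{H^1}^2dz\lesssim1+r^2I$. This proves (14).

The bounds on the second and third terms, together with $S(G_rp)\ge0$, also give $-\int p\log\rho_t\lesssim1+\ell/\sqrt t$.

*Step 3: removing the logarithm.* Let
$$Y(t)=F(p_t)-\int p_t\log\rho_t+\frac{\ell(t)}{\sqrt t}=\log Z_q(p_t)+\mathrm{KL}(p_t|\rho_t)+\frac{\ell(t)}{\sqrt t}.$$
By the previous steps, $-M\le Y\le C\log(2/t)$. By (7), $|\nabla\log\rho_t|\le2/\sqrt t$ and $\partial_t\log\rho_t\ge-C/t$. Using (3) and then (14),
$$t\dot Y\le-tI+3\sqrt{tI}+C-\frac\ell{2\sqrt t}\le C-cY.$$
Since $t^cY(t)\to0$ as $t\to0$, integration gives $Y\le C$. This proves the bounds on $W_1$ and $\mathrm{KL}$.

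Finally, (9) and (8) give
$$\int\kappa_rp_t\lesssim\Lambda^{-1}+e^{\Lambda M}\int\kappa_{2\max(r,\sqrt t)}\,dp_0 .$$
If $p_0(\Sigma_K)=0$, then $\int\kappa_R\,dp_0\to0$ as $R\to0$. Let $T\to0$ and then $\Lambda\to\infty$. ∎

### B.3 Proof of Lemma 2

Let $c_z$ be the minimizer defining $\kappa_r(z)$, and put $K_r(x,\cdot)=\int g_r(x,z)c_z\,dz$. Since $\int g_r(x,z)dz=1$, (7) gives
$$\|K(x,\cdot)-K_r(x,\cdot)\|_2+r\|\nabla_xK_r(x,\cdot)\|_2\lesssim\int g_r(z,x)\|K(x,\cdot)-c_z\|_2\,dz.$$
By (3), $V(\cdot,\dot p)=\int(K-K_r)\dot p\,dx-\int\nabla_xK_r\cdot a\nabla h\,dx$. Apply the Cauchy–Schwarz inequality in $x$, with $\dot p=aLh$, and then in $z$. For every $r\le1$ this gives
$$b\lesssim\int\kappa_r(z)\big(\sqrt{Q_h}+r^{-1}\sqrt{D_h}\big)_{z,r}\,dz\lesssim\|\kappa_r\|_2\big(\|\dot p\|_2+r^{-1}\|\nabla h\|_2\big).\tag{15}$$

Let $J\subset(s,s+T]$ have length $r^2$. The first bound in (15), Minkowski's inequality, Lemma 6 and (8) show that
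$$m(J)\le1\quad\Longrightarrow\quad m(J^+)^{1/2}\lesssim\int\kappa_rP_J\lesssim\sup_{t\in J}\int\kappa_{4r}p_t\le\varepsilon.\tag{16}$$

Suppose first that $s>0$. For $0<\theta\le1/2$ put
$$\mu(\theta)=\sup_{s<t\le s+T}m\big([t-\theta(t-s),t]\big).$$
Since $b\in L^2(s,s+T)$, we have $\mu(\theta)\to0$ as $\theta\to0$. By (16), $\mu(\theta)\le1$ implies $\mu(\theta/2)\le C\varepsilon^2$.

For $\theta\le1/4$, the interval $[t-2\theta(t-s),t]$ is covered by at most eight intervals $[t'-\frac\theta2(t'-s),t']$ with $(s+t)/2\le t'\le t$. Each has length at least $\theta(t-s)/4$. Hence $\mu(2\theta)\le64\mu(\theta/2)$.

Choose $\varepsilon_0$ with $64C\varepsilon_0^2\le1$. Then $\mu(\theta)\le1$ implies $\mu(2\theta)\le64C\varepsilon^2\le1$. Starting from $\theta=2^{-n}$ with $n$ large and doubling, we obtain $\mu(1/2)\le64C\varepsilon^2$. The case $s=0$ follows by letting $s\downarrow0$.

To prove (5), note that $S(p_t)\le C_s$ for $t\ge s/2$, by Lemma 1 and the monotonicity of $F$. By (9) with $\rho=1$, there is $T\le\min(1,s/2)$ such that $\int\kappa_rp_t\le\varepsilon_0$ for all $t\ge s/2$ and $r\le4\sqrt T$. This $T$ has the dependence stated in the lemma. The first part gives $m([t-T/2,t])\le1$ for all $t\ge s$. Integrating Lemma 6 over $z$, with $P_J\lesssim T^{-d/2}$, gives (5). ∎

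### B.4 Proof of Lemma 3

We have $K_n\to K$ in $L^2$ and $\|\kappa_r^{K_n}-\kappa_r^K\|_2\lesssim\|K_n-K\|_2$. Hence $\|\kappa_r^{K_n}\|_2\to0$ uniformly in $n$, and (5) holds uniformly in $n$. It also bounds $\dot h^n=\dot p^n/a^n+\dot\Psi^nh^n$ in $L^2_{\rm loc}((0,\infty);L^2)$.

By the Rellich and Arzelà–Ascoli theorems, along a subsequence:

- $h^n\to h$ in $C_{\rm loc}((0,\infty);L^2)$ and weakly in $L^2_{\rm loc}((0,\infty);H^1)$;
- $p^n\to p$ weakly in $H^1_{\rm loc}((0,\infty);L^2)$, so that $p^n_t\to p_t$ weakly in $L^2$ for each $t>0$.

The integral operator with kernel $K$ is compact on $L^2$, so $V_n(\cdot,p^n_t)\to V(\cdot,p_t)$ in $L^2$. Therefore $a^n_t\to a_t=e^{-\Psi(\cdot,p_t)}$ boundedly and in $L^2$. It follows that $p^n_t\to a_th_t=p_t$ in $L^2$ and that (3) passes to the limit. So does the bound $W_1(p^n_t,p^n_0)\lesssim\sqrt t$, which shows that $p$ starts from $p_0$.

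For existence, take $K_n$ smooth and $p^n_0$ smooth and positive. Lemma 2 of Ma and Ying (2022) states that for a smooth payoff the flow has a global solution, smooth on $(0,\infty)\times\Omega$. Apply the first part to these solutions. If $p_0$ is bounded, choose $p^n_0\to p_0$ in $L^2$ and pass to the limit in the classical inequality $F_n(p^n_t)\le F_n(p^n_0)$. ∎

### B.5 Proof of Lemma 4

We use the De Giorgi–Nash–Moser theorem in the following form (Moser, 1964; Saloff-Coste, 1992). Let $a$ be measurable and independent of time, with $|\log a|\le M$. There is $\gamma=\gamma(\Omega,M)>0$ such that every weak solution of $a\dot v=\nabla\cdot(a\nabla v)$ on $\mathcal C=(0,R^2]\times B(z,R)$, $R\le1$, satisfies
$$\operatorname*{osc}_{[R^2-\rho^2,R^2]\times B(z,\rho)}v\lesssim(\rho/R)^\gamma\inf_{c\in\mathbb R}\big(\operatorname{avg}_{\mathcal C}|v-c|^2\big)^{1/2},\qquad\rho\le R/2.\tag{17}$$

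We first transfer this to slowly varying coefficients. For a function $\varphi(t,x)$ put
$$\omega(t)^2=t\sup_z\int|\nabla\varphi_t|^2g_{\sqrt t}(z,\cdot).$$

**Lemma 7.** *There are $\theta\in(0,1/16)$ and $\eta\in(0,1)$, depending only on $\Omega$ and $M$, with the following property. Let $t\le1$, and let $\varphi$ solve $-\dot\varphi=L\varphi$ on $[\theta t,t]$ with $\varphi_t\in H^1$. If $\int_{\theta t}^tb\le\eta$, then $\omega(\theta t)\le\omega(t)/2$.*

*Proof.* Let $\varphi^0$ solve the backward equation on $[0,t]$ with the frozen coefficient $a^0=a_t$ and with $\varphi^0_t=\varphi_t$. Use the weight $w=g_{\sqrt t}(z,\cdot)$. By (13) in reversed time, both $\varphi$ and $\varphi^0$ satisfy $\sup D+\int Q\lesssim\omega(t)^2/t$ on their respective intervals.

By the Poincaré inequality in space and time, the mean square oscillation of $\varphi^0$ on $[0,t]\times B(z,\sqrt t)$ is $\lesssim\omega(t)^2$. Apply (17) in reversed time with $\rho=2\sqrt{\theta t}$, followed by Caccioppoli's inequality. This gives
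$$\int_{\theta t}^{2\theta t}\operatorname{avg}_{B(z,\sqrt{\theta t})}|\nabla\varphi^0|^2\lesssim\theta^\gamma\omega(t)^2.$$

The difference $v=\varphi-\varphi^0$ vanishes at time $t$ and solves
$$-a^0\dot v=\nabla\cdot\big(a^0\nabla v+(a-a^0)\nabla\varphi\big)+(a-a^0)\dot\varphi.$$
Here $\|a-a^0\|_\infty\lesssim\eta$. Testing with $vw$ and using Grönwall's lemma,
$$\int_{\theta t}^t\int|\nabla v|^2w\lesssim\eta^2\int_{\theta t}^t(D_\varphi+tQ_\varphi)\lesssim\eta^2\omega(t)^2.$$

Both estimates are uniform in $z$. Therefore
$$\int_{\theta t}^{2\theta t}(D_\varphi)_{z,\sqrt{\theta t}}\lesssim(\theta^\gamma+\theta^{-d/2}\eta^2)\,\omega(t)^2.$$
For each $z$, choose a time in $[\theta t,2\theta t]$ at which the integrand is at most its mean, and apply (13) from there down to $\theta t$. We get $\omega(\theta t)^2\lesssim(\theta^\gamma+\theta^{-d/2}\eta^2)\omega(t)^2$. Choose $\theta$ small, and then $\eta$. ∎

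Now let $p,\tilde p$ be two solutions starting from $p_0$, and put $u=p-\tilde p$. The operator $L$ is built from the coefficient $a$ of $p$. Let $\varepsilon(T)$ be the larger of the two quantities in Lemma 1.

By Lemmas 1 and 2, if $T$ is small then both solutions satisfy $m([t/2,t])\le1$ and $\int_{\theta t}^tb\le\eta$ for all $t\le T$. Define
$$X^2=\sup_{\tau\le T}\ \operatorname{avg}_{t\in[3\tau/4,\tau]}[u_t]^2\le4M^2.$$
We show that $X=0$ for small $T$.

*Step 1: duality.* Fix $\tau\le T$. Put $t_j=(3/4)^j\tau$, $J_j=[t_j/2,t_j]$ and $r_j^2=t_j/2$, so that $J_j^+=[t_{j+1},t_j]$. For a bounded $\zeta$ supported in $J_0^+\times\Omega$, solve
$$-\dot\varphi=L\varphi+\zeta\quad\text{on }(0,\tau],\qquad\varphi_\tau=0.$$
Differentiate $\int u\varphi$, and use $\int a(\nabla v\cdot\nabla\varphi+vL\varphi)=0$ for $v=h$ and $v=\tilde h$. This gives
$$\iint u\zeta=\int u_s\varphi_s+\int_s^\tau\!\!\int(\tilde a-a)\big(\nabla\tilde h\cdot\nabla\varphi+\tilde hL\varphi\big),\qquad 0<s\le t_1.\tag{18}$$

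Set
$$e_j(z)^2=r_j^2\Big(\sup_{J_j^+}D_\varphi+\int_{J_j^+}Q_\varphi\Big)_{z,r_j}.$$
Iterate Lemma 7 from $t_1$, and use (13) at intermediate times. We obtain $\vartheta=\vartheta(\Omega,M)<1$ such that
$$\omega(t_j)+\sup_ze_j(z)\lesssim\vartheta^j\omega(t_1),\qquad j\ge1.\tag{19}$$

*Step 2: the boundary term vanishes.* Take $s=t_j$ and $r=r_j$. Let $\bar\varphi(x)$ be the average of $\varphi_s$ over $B(x,r)$. The Poincaré inequality on balls, chained along geodesics for the second bound, gives
$$\sup_z\operatorname{avg}_{B(z,r)}|\varphi_s-\bar\varphi|^2\lesssim\omega(s)^2,\qquad|\bar\varphi(x)-\bar\varphi(x')|\lesssim\omega(s)\Big(1+\frac{\mathrm{dist}(x,x')}r\Big).$$
By Lemmas 1 and 6,
$$\Big|\int u_s\varphi_s\Big|\lesssim\omega(s)\Big(1+\frac{W_1(p_s,\tilde p_s)}r+\int\big(\sqrt{N_h}+\sqrt{N_{\tilde h}}\big)_{z,r}dz\Big)\lesssim\omega(s).$$
By (19), this tends to zero as $j\to\infty$.

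*Step 3: contraction.* By (6), $\|\tilde a_t-a_t\|_\infty\lesssim[u_t]$. Hence the part of the last integral in (18) over $J_j^+$ is bounded by a constant times
$$\int\!\!\int_{J_j^+}[u_t]\Big(\sqrt{D_{\tilde h}D_\varphi}+\sqrt{N_{\tilde h}Q_\varphi}\Big)_{z,r_j}dt\,dz.$$
Apply Lemma 6 to $\tilde p$ on $J_j$, and the Cauchy–Schwarz inequality in time. Summing over $j$,
$$\Big|\iint u\zeta\Big|\lesssim X\sum_{j\ge0}\int e_j\tilde P_{J_j}.\tag{20}$$

Now choose $\zeta_t(x)=\frac4\tau\int K(x,y)V(y,u_t)\,dy$ for $t\in J_0^+$. The left side of (20) is then the average of $[u_t]^2$ over $J_0^+$.

Fix $z$, and let $c_z$ be the minimizer defining $\kappa_{r_0}(z)$. Let $\bar\zeta(t)$ be defined like $\zeta_t$, with $c_z$ in place of $K(x,\cdot)$. The function $\varphi_t-\int_t^\tau\bar\zeta$ solves the backward equation with source $\zeta-\bar\zeta$, and
$$\int(N_{\zeta-\bar\zeta})_{z,r_0}\,dt\lesssim X^2\kappa_{r_0}(z)^2/\tau.$$
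Apply (13) on $[t_{j+1},\tau]$ with weight $g_{r_0}(z,\cdot)$, and use $g_{r_j}\le C_jg_{r_0}$. We find
$$e_j(z)\le C_jX\kappa_{r_0}(z),\tag{21}$$
where $C_j$ depends only on $j$, $\Omega$ and $M$. In particular $\omega(t_1)\lesssim\sup_ze_0\lesssim X$.

By (8), $\int\kappa_{r_0}\tilde P_{J_j}\lesssim\varepsilon(T)$. In (20), use (21) for $j\le n$ and (19) for $j>n$. Taking the supremum over $\tau$,
$$X^2\le\big(C_n'\,\varepsilon(T)+C\vartheta^n\big)X^2 .$$
Choosing $n$ large and then $T$ small forces $X=0$.

Now (20) gives $\iint u\zeta=0$ for every $\tau\le T$ and every admissible $\zeta$. Hence $p=\tilde p$ on $(0,T]$. Both curves are continuous in $L^2$, and at any positive time their value is a density, which does not charge $\Sigma_K$. We can therefore restart the argument at the end of any bounded interval on which they agree. Thus $p=\tilde p$ for all times. ∎

### B.6 Proof of Lemma 5

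In this subsection constants may depend on $K$, and $s\in(0,1]$. Put
$$\Gamma(t)=F(p_t)-F(p^*),\qquad\eta(t)=\|p_t/p^*-1\|_\infty,$$
and let $h^*$ be the constant $p^*e^{\Psi(\cdot,p^*)}$.

*Step 1: a first rate.* The volume measure of a compact connected manifold satisfies a logarithmic Sobolev inequality (Rothaus, 1981). Such an inequality survives a bounded measurable change of the log-density, with the loss of a factor $e^{\rm osc}$ (Holley and Stroock, 1987). Since $I$ is the Fisher information of $p_t$ relative to $\hat p_t$, (2) gives $\dot\Gamma=-I\le-c\Gamma$. This is the argument of Chizat (2022) and Nitanda et al. (2022). With Lemma 1, (2) and Pinsker's inequality,
$$\|p_t-p^*\|_1^2\le2\Gamma(t)\le C_se^{-ct},\qquad t\ge s.\tag{22}$$

*Step 2: the uniform norm.* We claim that
$$\eta(t)\le C_s\sqrt{\Gamma(t-s)},\qquad t\ge2s.\tag{23}$$
By (5) there is $\tau\le s/2$, independent of the solution, with $m([t-\tau,t])\le1$ for all $t\ge s$. Let $\chi_t\in H^1$ be such that $a_t\chi_t$ is a probability density. Solve $-\partial_t(a\chi)=\nabla\cdot(a\nabla\chi)$ backward on $[t-\tau,t]$.

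The Galerkin scheme of B.1 applies, because the additional zero-order coefficient lies in $L^2$ in time with values in $L^\infty$. Testing with $1$ and with the negative part of $\chi$ shows that $a\chi$ remains a probability density. Lemma 6 in reversed time then gives $\|\chi_{t-\tau}\|_2\le C_s$. Moreover,
$$\Big|\frac d{dt}\int a\chi h\Big|=\Big|\int a\chi\dot\Psi h\Big|\le b\int a\chi h.$$
Integrating and taking the supremum over $\chi_t$,
$$\|h_t-h^*\|_\infty\le C_s\Big(\|h_{t-\tau}-h^*\|_2+\int_{t-\tau}^tb\Big),\qquad t\ge s.\tag{24}$$
In particular $\|h_t\|_\infty\le C_s$ for $t\ge s$.

Now let $t\ge2s$ and use the weight $w=1$. Choose $t_0\in[t-s,t-s/2]$ with $I(t_0)\le2\Gamma(t-s)/s$. Then $D_h(t_0)\le\|h_{t_0}\|_\infty I(t_0)\le C_s\Gamma(t-s)$. Apply (13) with $f=\dot\Psi h$, together with (5) and (15). For $t'\in[t_0,t]$ and $r\le1$,
$$D_h(t')+\int_{t_0}^{t'}Q_h\le C_sD_h(t_0)+C_s\|\kappa_r\|_2^2\int_{t_0}^{t'}(Q_h+r^{-2}D_h).$$
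Fix $r$ with $C_s\|\kappa_r\|_2^2\le1/2$, absorb the $Q_h$ term, and apply Grönwall's lemma. With (15) this gives
$$\sup_{[t_0,t]}D_h+\int_{t_0}^tb^2\le C_s\Gamma(t-s).$$
By (11), (6) and (22), we also have $\|h-h^*\|_2\lesssim\sqrt{D_h}+\sqrt\Gamma$. Now (24) and (6) yield (23).

*Step 3: the exact rate.* Put $u=p_t-p^*$, $\varphi=\log(h_t/h^*)$ and $Bu=u/p^*+A_{p^*}u$. The operator $B$ is symmetric, and $\mathcal H(u)=\int uBu\asymp\|u\|_2^2$.

Suppose $\eta\le1/2$. Taylor expansion of $\varphi=\log(p_t/p^*)+\Psi(p_t)-\Psi(p^*)$ and of $F$ gives
$$\|\varphi-Bu\|_2\lesssim\eta\|u\|_2,\qquad|2\Gamma-\mathcal H(u)|\lesssim\eta\,\mathcal H(u).\tag{25}$$
For $u\neq0$, (4) then gives
$$I=\int p_t|\nabla\varphi|^2\ge(1-\eta)\lambda\frac{(\int\varphi u)^2}{\mathcal H(u)}\ge2\lambda(1-C\eta)\Gamma .$$
Taking $C\ge2$, the resulting inequality also holds trivially when $\eta>1/2$ or $u=0$.

By (22) and (23), applied with $s/2$, we have $\int_s^\infty\eta\le C_s$. Grönwall's lemma and (23) give
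$$\Gamma(t)\le C_s\Gamma(s)e^{-2\lambda t}\quad(t\ge s),\qquad\eta(t)\le C_s\sqrt{\Gamma(s)}\,e^{-\lambda t}\quad(t\ge2s).\tag{26}$$
Since $\Gamma(s)\le C_s$ and $s$ is arbitrary, this proves the bound for $p_t$. The bound for $q_t$ follows from (6).

*Step 4: optimality.* The supremum of $\int\varphi u/\sqrt{\mathcal H(u)}$ over mean-zero $u$ is an equivalent Hilbert norm of $\varphi$ in $L^2$ modulo constants. By Rellich's theorem, the infimum in (4) is therefore attained. We can normalize a minimizing pair $(\varphi_1,u_1)$ so that
$$\mathcal H(u_1)=1,\qquad Bu_1=\varphi_1,\qquad-\nabla\cdot(p^*\nabla\varphi_1)=\lambda u_1=\lambda p^*(\varphi_1-A_{p^*}u_1).$$
This is a uniformly elliptic equation with bounded coefficients and bounded source $\lambda p^*A_{p^*}u_1$. By the De Giorgi–Nash theorem $\varphi_1$ is continuous, and so $u_1$ is bounded.

For small $\epsilon>0$, start the flow from the density $p_0=p^*+\epsilon u_1$. Lemma 3 gives $\Gamma(t)\lesssim\epsilon^2$ for all $t$. Let $y(t)=\int(p_t-p^*)\varphi_1$, so that $y(0)=\epsilon$. For any Lipschitz function $\varphi_2$, Pinsker's inequality and Proposition 2 give
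$$|y(2s)-\epsilon|\lesssim\epsilon\big(\|\varphi_1-\varphi_2\|_\infty+\sqrt s\,\mathrm{Lip}(\varphi_2)\big).$$
Choose $\varphi_2$ and then $s$, independently of $\epsilon$, so that $y(2s)\ge\epsilon/2$.

For small $\epsilon$, (26) gives $\eta\le1/2$ on $[2s,\infty)$. There, by (25),
$$\dot y=-\int p_t\nabla\varphi\cdot\nabla\varphi_1=-\lambda\int u_1\varphi+O(\eta\sqrt I)=-\lambda y+O\big(\eta(\sqrt I+\sqrt\Gamma)\big).$$
By (26) and $\int_t^{t+1}I\le\Gamma(t)$, the error term has integral at most $C_s\epsilon^2e^{-2\lambda t}$ over $[t,t+1]$. Hence $e^{\lambda t}y(t)\ge\epsilon/2-C_s\epsilon^2>0$ for all $t\ge2s$, once $\epsilon$ is small. Since $y(t)\le\|\varphi_1\|_\infty\|p_t-p^*\|_1$, the proof is complete. ∎

## C Proofs of Theorems 4 and 5

### C.1 Proof of Theorem 4

Here $\beta$ is general. Restrict the integral defining $Z_q(p^*)$ to a ball of radius $\delta$ around a maximizer of $V(\cdot,p^*)$. This gives
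$$\max_yV(y,p^*)-\varpi(\delta)-\beta^{-1}\log\frac1{v_\delta}\le\beta^{-1}\log Z_q(p^*)=E(p^*,q^*)-\beta^{-1}S(q^*)\le E(p^*,q^*).$$
Add the corresponding inequality for the other player and apply Theorem 3(c). ∎

### C.2 Proof of Theorem 5

In this proof all constants are absolute; in particular they do not depend on $\Lambda$. Let $\mathcal B=[-\frac12,0]\cup\mathcal E$. We construct a solution from $\delta_0$ with $p_t(\mathcal B)\le1/8$ for all small $t$. Since $K(-x,-y)=K(x,y)$, its reflection is then a second solution.

*Step 1: the potential.* For a density $p$, put $\nu=\int(k(x)-k(-x))p(x)\,dx$ and $\alpha=(1+e^\nu)^{-1}$. Then
$$\Psi(x,p)=(1-\alpha)k(x)+\alpha k(-x),\qquad\log Z_q(p)=\int kp+\log\frac{1+e^{-\nu}}2,\qquad\nu\ge\Lambda(1-4p(\mathcal B)).$$
Hence, for large $\Lambda$,
$$p(\mathcal B)\le\tfrac18\quad\Longrightarrow\quad\|\Psi-k\|_\infty\le3\Lambda\alpha\le1,\qquad\Big|\log Z_q(p)-\int kp\Big|\le1.\tag{27}$$

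Define $\tilde\xi(x)=|\int_0^xe^k|$ and $\xi=\min(\tilde\xi,\frac12)$. For $0\le x\le\frac12$ we have $e^{-\Lambda}x\le|\mathcal E\cap[0,x]|\le4e^{-\Lambda}x$. Thus $\xi(x)=x$ for $x\ge0$, and $\tilde\xi(x)\ge e^{2\Lambda}|x|$ for $x<0$. In particular $\xi$ is Lipschitz on the circle. Since $\tilde\xi\le e^{3\Lambda}/2$, we also have $\tilde\xi\le\xi e^{6\Lambda\xi}$.

*Step 2: a differential inequality.* Consider a solution at times $t\le\Lambda^{-2}$ at which $p_t(\mathcal B)\le1/8$. Put
$$\mu=t^{-1/2}\int\xi p_t,\qquad Y=F(p_t)+\tfrac12\log t+\mu .$$

Since $a\asymp1$ on $(0,\frac12)$, we have $h(0)\lesssim1+\sqrt I$. The Cauchy–Schwarz inequality and (27) give $\sqrt{h(x)}\le\sqrt{h(0)}+C\sqrt{I\tilde\xi(x)}$. Therefore $\sqrt t\,h\lesssim(1+tI)e^{7\xi/\sqrt t}$. By (27), $F(p_t)\le2+\int p_t\log h$, and so
$$Y\le C(1+tI+\mu).$$

Next, $\frac d{dt}\int\xi p_t=-\int a\,\partial_xh\,\partial_x\xi$. The region $x>0$ contributes at most $\sqrt I$. Let $(-x_0,0)$ be the interval of negative $x$ on which $\xi<\frac12$. On it $-a\,\partial_x\xi=e^{\alpha k}$, so it contributes
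$$e^{3\Lambda\alpha}\big(h(0)-h(-x_0)\big)+\int_{-x_0}^0(e^{\alpha k}-e^{3\Lambda\alpha})\,\partial_xh .$$
The last integrand vanishes unless $k=-\Lambda$, and there $a\ge1$. The whole expression is thus at most $Ch(0)+C\int a|\partial_xh|\le C(1+\sqrt I)$. Combining these bounds,
$$t\dot Y\le-tI+C(1+\sqrt{tI})-\mu/2\le C-cY.\tag{28}$$

*Step 3: $Y$ controls the mass of $\mathcal B$.* Let $\rho_t=t^{-1/2}e^{-k-\xi/\sqrt t}$. By (27), $\int p_t\log(p_t/\rho_t)\le Y+1$. The bounds of Step 1 give
$$\int_{x>0}\rho_t\le1,\qquad\int_{\mathcal E}\rho_t\le4e^{-\Lambda},\qquad\int_{x<0}\rho_t\le e^{-\Lambda}+e^\Lambda t^{-1/2}e^{-1/(2\sqrt t)}.$$
Choose $T_\Lambda\le\Lambda^{-2}$ so that the last quantity is at most $2e^{-\Lambda}$ for $t\le T_\Lambda$. The entropy inequality, which does not require $\rho_t$ to be normalized, applied to $\Lambda\mathbf 1_{\mathcal B}$ gives
$$\Lambda\,p_t(\mathcal B)\le Y+1+\log7.\tag{29}$$

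*Step 4: conclusion.* For $0<s<T_\Lambda$, let $p^s$ be the solution that starts at time $s$ from the uniform density on $[0,\sqrt s]$. Initially the mass of $\mathcal B$ is at most $4e^{-\Lambda}$. By Lemma 3 and (27), $\limsup_{t\downarrow s}Y(t)\le2$.

The function $t\mapsto p^s_t(\mathcal B)$ is continuous on $[s,\infty)$. At $t=s$ this follows from weak convergence together with the bound on the entropy. As long as $p^s_t(\mathcal B)\le1/8$ and $t\le T_\Lambda$, (28) gives $Y\le C$. Then (29) improves the bound to $p^s_t(\mathcal B)\le C/\Lambda\le1/16$ for large $\Lambda$. By continuity, $p^s_t(\mathcal B)\le1/8$ on all of $[s,T_\Lambda]$.

Fix such a $\Lambda$ and let $s\to0$. By Lemma 3, a subsequence of the curves $t\mapsto p^s_{s+t}$ converges in $L^2$, at each positive time, to a solution starting from $\delta_0$. This solution satisfies $p_t(\mathcal B)\le1/8$ for $0<t<T_\Lambda$. ∎
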